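# WHEN INFINITELY DEEP SOFTMAX TRANSFORMERS HAVE ONLY FINITELY MANY OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditions on the spectrum of the value weights can stop a deep Transformer from merging its tokens. They do not say how much of the input survives. We study this question for a repeated layer with input-dependent softmax attention, a residual connection and token normalization, without a feed-forward sublayer. For one causal head with arbitrary queries and keys, the layer has finitely many equilibria exactly when no real eigenvalue of the value matrix has two independent eigenvectors. For one unmasked head whose query-key matrix is a nonzero multiple of a symmetric value matrix, the equilibria have finitely many attention maps, for every spectrum and temperature. Under this symmetry, with distinct eigenvalues, a bound on the weights, and either a causal mask or a positive definite query-key matrix, every input of $n$ tokens in dimension $d$ converges to one of at most $2^{O(n^4+nd)}$ outputs. We also show that a general block built from arithmetic, square roots and exponentials can have a non-isolated fixed point only where its frozen-attention Jacobian has eigenvalue one. The proofs rest on the transcendence of the exponential function.

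## 1 INTRODUCTION

Stacking attention layers tends to make tokens alike (Dong et al., 2021; Wang et al., 2022). Dovonon et al. (2024) showed that this can be avoided. With the attention matrix held fixed, the eigenvalues of the value weights decide whether a residual update smooths or sharpens. In the same analysis, the features approach a single pattern unless several eigenvalues tie for the largest magnitude, and such ties are argued to be rare.

The concern behind this work is that depth erases differences between *inputs*. Keeping the *tokens* of one input apart does not settle it. Nor does an argument that ties are rare, because real attention depends on the features and is free to move onto a tie. We therefore ask: **can a repeated softmax layer retain a continuously varying quantity forever?** For the layers below, it cannot unless the weights have a specific degeneracy. Our contributions are as follows.

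- **Frozen attention gives a valid certificate.** For any block built from arithmetic, square roots and exponentials, only finitely many fixed points have a frozen Jacobian without eigenvalue one (Theorem 1).
- **An exact criterion for causal attention.** A normalized layer with one causal head has finitely many equilibria if and only if every real eigenspace of its value matrix is a line. Queries and keys are arbitrary (Theorem 2).
- **Finiteness for full attention.** For one head with symmetric, proportional weights, the equilibria have finitely many attention maps at every length, width and temperature (Theorem 3).
- **Depth quantizes the input.** With such weights, distinct eigenvalues and a size bound, every input converges to a finite list of outputs. Full attention also needs a positive definite query-key matrix (Theorem 4). This happens even when the outputs show no oversmoothing (Corollary 1).

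## 2 BACKGROUND

**The Transformer Update.** The tokens $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $\mathbf X$. A head has a query-key matrix $\mathbf W=\mathbf W_Q\mathbf W_K^\top/\sqrt k$ and a value matrix $\mathbf H=\mathbf W_{\sf proj}^\top\mathbf W_V^\top$. Its attention map is

$$A_{ij}=\frac{e^{x_i^\top \mathbf Wx_j}}{Z_i},\qquad Z_i=\sum_j e^{x_i^\top \mathbf Wx_j}. \tag{1}$$

The index $j$ ranges over all tokens for *full* attention and over $j\le i$ for *causal* attention. With $m$ heads, we repeat the following update on unit vectors:

$$x_i\leftarrow\frac{x_i+v_i}{\|x_i+v_i\|},\qquad v_i=\sum_{h=1}^m\mathbf H_h\sum_jA^h_{ij}x_j. \tag{2}$$

This is an attention sublayer followed by RMS normalization. Attention is recomputed at every layer.

**Definition 1.** *A configuration of unit vectors is an **equilibrium** if $v_i=\lambda_ix_i$ for every $i$, with $\lambda_i\in\mathbb R$.*

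The limit of any convergent trajectory of eq. (2) is an equilibrium.

**Oversmoothing with Frozen Attention.** Dovonon et al. (2024) take one head, omit normalization and fix $\mathbf A$. The update is then the linear map $\mathbf I+\mathbf H\otimes\mathbf A$. Following Wang et al. (2022), they measure smoothing by the ratio HFC/LFC of the norm of the centered features to the norm of their mean component.

## 3 CAN A CONTINUUM OF OUTPUTS SURVIVE?

We start with arbitrary blocks, then count the equilibria of eq. (2), and finally follow its trajectories. All proofs are in the Appendix. Throughout, $C$ denotes an absolute constant.

### PRELIMINARIES

**Definition 2.** *A **block** is a map from $n\times d$ matrices to $n\times d$ matrices computed from real constants by finitely many additions, multiplications, divisions, square roots and exponentials. Its domain is the set where all divisors are nonzero and all radicands are positive. For $s\in\mathbb C$, let $\mathbf J_s(\mathbf X)$ be the matrix given by the chain rule when the derivative of every exponential is multiplied by $s$.*

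Blocks include any finite stack of multi-head layers with masks, positional encodings, layer normalization, and sigmoid, tanh or SwiGLU feed-forward networks. The true Jacobian is $\mathbf J_1$. The *frozen Jacobian* $\mathbf J_0$ treats all attention maps and gates as constants. For the update of Dovonon et al. (2024), it is $\mathbf I+\mathbf H\otimes\mathbf A$.

Some of our results need the following assumption, under which attention has an energy function (Geshkovski et al., 2023; Burger et al., 2025).

**Assumption 1.** *There is one head, $\mathbf H$ is symmetric, and $\mathbf W=\beta\mathbf H$ with $\beta\ne0$.*

The eigenvalues of $\mathbf H$ are unrestricted. In particular, both the smoothing and the sharpening spectra of Dovonon et al. (2024) are allowed.

### THE EIGENVALUES

**Theorem 1.** *If $\mathbf X$ is a non-isolated fixed point of a block, then $1$ is an eigenvalue of $\mathbf J_s(\mathbf X)$ for every $s\in\mathbb C$. Only finitely many fixed points have a frozen Jacobian without eigenvalue $1$.*

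The case $s=1$ is the implicit function theorem. The other values of $s$ are the content of the result: the dependence of attention on the input cannot, by itself, create a curve of fixed points.

For example, fix a matrix $\mathbf U$ and suppose $\sum_h\|\mathbf H_h\|<1$. Then the layer $\mathbf X\mapsto\mathbf U+\sum_h\mathbf A^h\mathbf X\mathbf H_h^\top$ has finitely many fixed points for all queries and keys, because its frozen Jacobian contracts the largest row norm. The layer itself need not be a contraction.

### THE EQUILIBRIA

Call a causal equilibrium *resonant* if, for some $i$, the number $\lambda_i$ is an eigenvalue of $\sum_hA^h_{ii}\mathbf H_h$ with two independent eigenvectors.

**Theorem 2.** *Consider eq. (2) with causal attention and arbitrary weights.*

*(a) There are at most $2^{C(m^2n^3+nd)}$ non-resonant equilibria.*

*(b) With one head, the set of equilibria is finite if and only if no real eigenvalue of $\mathbf H$ has two independent eigenvectors.*

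So a tie among eigenvalues is again the only exception, now with input-dependent attention and normalization. For one head, the query-key matrix plays no part in the criterion. The proof allows any logits that are quadratic polynomials in the tokens, so it covers rotary and additive positional encodings.

Full attention needs some condition on $\mathbf W$. If $\mathbf W=0$, every configuration with zero mean is an equilibrium.

**Theorem 3.** *Consider eq. (2) with full attention under Assumption 1.*

*(a) The equilibria have at most $2^{C(n^4+nd)}$ distinct logit matrices $\mathbf X\mathbf W\mathbf X^\top$, and hence at most that many attention maps.*

*(b) If $\mathbf W\succ0$, equilibria with the same logits differ by an orthogonal map that commutes with $\mathbf H$. In this case the set of equilibria is finite if and only if the eigenvalues of $\mathbf H$ are distinct.*

*(c) Suppose the eigenvalues are distinct, $n\ge2$ and $\mathbf W\succeq(\log n)\mathbf I$. Write $\mathbf H=\sum_h\mathbf H_h$ in any way and put $\mathbf W_h=\mathbf W$. Then every multi-head layer in some neighborhood of these weights, symmetric or not, has finitely many equilibria. The neighborhood may depend on $n$.*

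Part (a) has no exceptional weights or temperatures. It includes the standard model $\mathbf H\propto\mathbf I$, where it says that the energy $\sum_{i,j}e^{\omega x_i^\top x_j}$, $\omega\neq0$, has finitely many critical configurations on the sphere up to orthogonal maps.

The same proof applies to the multi-head energy $\sum_{h,i}\log Z_i^h$ used in the Energy Transformer (Hoover et al., 2023). For arbitrary queries and keys, its critical points on the spheres have finitely many attention maps.

### THE FEATURES

**Theorem 4.** *Suppose Assumption 1 holds, the eigenvalues of $\mathbf H$ are distinct, and $\|\mathbf H\|(1+\|\mathbf W\|)\le1/4$. Suppose also that attention is causal, or that it is full and $\mathbf W\succ0$. Then eq. (2) converges from every input. The limit belongs to a set of at most $2^{C(n^4+nd)}$ matrices that depends only on the layer.*

At infinite depth, such a Transformer is a quantizer. Its output carries $O(n^4+nd)$ bits about the input, whichever signs the eigenvalues have. The usual measures of oversmoothing can miss this entirely.

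**Corollary 1.** *Let $2\le n\le d+1$, and use full attention with $\mathbf W=\mathbf D$ and $\mathbf H=-\mathbf D/10$. Here $\mathbf D$ is diagonal with distinct entries sufficiently close to $1$. Then Theorem 4 applies, and at least $n!$ outputs each attract an open set of inputs. These outputs have rank at least $n-1$, and their HFC/LFC ratio tends to infinity as $\mathbf D\to\mathbf I$.*

## 4 TWO UPDATES THAT KEEP A CONTINUUM

Finiteness depends on both the exponential and the normalization.

**Proposition 1.** *Replace $e^t$ in eq. (1) by a polynomial of degree $k\ge1$ that is positive on $[-1,1]$. Take full attention, $d=2$, $n=2k+4$, $\mathbf W=\mathbf I$ and $\mathbf H=-\mathbf I/10$. Then the equilibria have a continuum of attention maps.*

Thus Theorem 3(a) fails for arbitrarily accurate polynomial approximations of softmax.

**Proposition 2.** *Consider the unnormalized update $\mathbf X_{\ell+1}=\mathbf X_\ell-\alpha\mathbf A(\mathbf X_\ell)\mathbf X_\ell$ with full attention, $\mathbf W=\mathbf I$ and $0<\alpha<1$. Let $\mathbf U$ have orthonormal columns with zero mean, and let $\mathbf X_0=\varepsilon\mathbf U$. For small $\varepsilon>0$, the matrix $\mathbf X_\ell/\|\mathbf X_\ell\|_2$ converges to a matrix with orthonormal, zero-mean columns within $O(\varepsilon^2)$ of $\mathbf U$.*

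The limits therefore have rank $d$ and are dense among all such matrices. Frozen attention with a simple smallest eigenvalue would give rank one. So the frozen analysis can mispredict the features, even though it is a valid certificate in Theorem 1.

## 5 RELATED WORK

Dong et al. (2021) and Wang et al. (2022) established rank collapse and low-pass filtering for pure attention. Dovonon et al. (2024) added the residual connection and the value spectrum, and their observation about ties is the starting point of this paper. Wu et al. (2024) showed that normalization permits equilibria of higher rank.

Geshkovski et al. (2023) and Burger et al. (2025) developed the gradient structure behind Assumption 1, and Kuehn & Yoon (2026) study spectral selection in that setting. The Łojasiewicz inequality gives convergence of individual trajectories of such flows, but it allows a continuum of limits. Altafini (2026) analyzes families of equilibria of the discrete update. For causal attention, Karagodin et al. (2024) prove clustering when $\mathbf H=\mathbf I$ and identify manifolds of equilibria as an obstacle for other value matrices. Yi (2026) finds stable causal clusters that the value spectrum does not predict. To our knowledge, none of these works proves that the full set of equilibria is finite. The mechanism in Proposition 2 is known for linear attention (von Oswald et al., 2023) and for Gaussian tokens (Castin et al., 2025).

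Theorem 3(a) is an analogue for attention of the finiteness question for central configurations (Smale, 1998). Our main tool is the theorem of Ax (1971). Combining it with curve selection is a familiar step in transcendence theory. We also recall this step being applied to the modes of Gaussian mixtures, a question discussed by Améndola et al. (2020), although we cannot supply a reference. We claim no priority for that step, on which Theorem 2 is based. Theorem 3 needs a further symplectic dimension count, because there the tokens need not be algebraic functions of the attention weights.

## 6 DISCUSSION

Under the assumptions of Theorem 4, the spectrum of the value weights shapes the outputs of an infinitely deep Transformer but cannot make them more than a finite list. Avoiding oversmoothing and preserving the input are separate goals.

**Limitations and Future Work.** We have not settled full attention with general weights. Outside Theorem 3, we have only the necessary condition of Theorem 1. Convergence is proved only under the assumptions of Theorem 4, and other layers might retain information in trajectories that never settle. The same layer or block is repeated throughout, and feed-forward networks are covered only by Theorem 1. We give no convergence rate, so the results do not bound the loss of information at a given finite depth.

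## APPENDIX

## A PROOFS

We write each equilibrium problem as

$$F(z,p)=0,\qquad p=e^{y(z)}, \tag{3}$$

with $z\in\mathbb R^M$ and the exponential taken entrywise. Here $y:\mathbb R^M\to\mathbb R^N$ is polynomial. The map $F$ is rational with real coefficients, and its denominators depend only on $p$ and do not vanish for $p>0$.

Let $\mathcal S$ be the set of real solutions. An *arc* is a germ at $t=0$ of a nonconstant holomorphic curve $z(t)$ of solutions with $z(0)\in\mathcal S$. It is *real* if $z(t)$ is real for real $t$. We use three classical facts.

**(F1) Ax (1971).** If $r\ge1$ holomorphic germs $y_1,\dots,y_r$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**(F2) Curve selection (Łojasiewicz, 1965; Chirka, 1989).** A real arc passes through every non-isolated point of $\mathcal S$. If $y$ is not locally constant on $\mathcal S$ at that point, the arc can be chosen with $y$ nonconstant. An arc also passes through every point of $\mathcal S$ that is non-isolated among complex solutions.

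**(F3) Khovanskii (1991); see Gabrielov & Vorobjov (2004).** The set $\mathcal S$ has finitely many connected components. If $F$ and $y$ are polynomials of degree at most $3$, it has at most $2^{C(N^2+M)}$.

Given an arc, define

$$L=\{v\in\mathbb C^N:\ q^\top v=0\text{ for every }q\in\mathbb Z^N\text{ such that }q^\top y(z(t))\text{ is constant}\},\qquad r=\dim L.$$

The space $L$ has a real basis. The number $r$ is the largest number of the germs $y_a$ that are independent over $\mathbb Q$ modulo constants. In particular, $r=0$ exactly when $y$ is constant along the arc.

The first lemma says that an arc forces the linearized equation to have many solutions, when the logits and their exponentials are varied separately. We write $Dy$ for the Jacobian of $y$ and $\circ$ for the entrywise product.

**Lemma 1.** *Suppose $r\ge1$. For every small $t\neq0$, the space*

$$T=\{(Dy\,\xi,\eta)\in L\times L:\ \xi\in\mathbb C^M,\ F_z\xi+F_p(p\circ\eta)=0\},$$

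*evaluated at $z(t)$, has dimension at least $r+1$.*

*Proof.* Let $\mathcal K$ be the field of meromorphic germs generated over $\mathbb C$ by the coordinates of $z(t)$ and $p(t)$. By (F1), some $r+1$ of the germs $y_a,p_a$ are algebraically independent. Call them $u_0,\dots,u_r$. Extending them to a transcendence basis gives $\mathbb C$-derivations $\partial_0,\dots,\partial_r$ of $\mathcal K$ with $\partial_ju_k=\delta_{jk}$.

Put $\xi^j=\partial_jz$ and $\eta^j_a=\partial_jp_a/p_a$. Since $F$ and $y$ are rational,

$$F_z\xi^j+F_p(p\circ\eta^j)=0,\qquad \partial_jy=Dy\,\xi^j.$$

If $q^\top y$ is constant and $q\in\mathbb Z^N$, then $\prod_ap_a^{q_a}$ is also constant. Applying $\partial_j$ gives $q^\top Dy\,\xi^j=q^\top\eta^j=0$.

These finitely many germs have no poles at small $t\neq0$, so the pairs $(Dy\,\xi^j,\eta^j)$ evaluate to elements of $T$. They are linearly independent because $\partial_ju_k=\delta_{jk}$. $\square$

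**Proof of Theorem 1.** Let $z$ list the entries of $\mathbf X$ and all intermediate values of the block. Each operation gives one equation, of one of the forms

$$z_k=z_i+z_j,\qquad z_k=z_iz_j,\qquad z_kz_j=z_i,\qquad z_k^2=z_i,\qquad z_k=p_a\ \text{ with }y_a=z_i,$$

where an operand may be a constant. Add the equations that the output equals the input. This is a system of the form (3). Divisors are nonzero and square roots are positive, so near a fixed point its solutions correspond bijectively and analytically to fixed points.

Take a real arc through a non-isolated fixed point, and fix $s\in\mathbb C$. For small real $t\ne0$, we claim that some $\xi\ne0$ satisfies

$$F_z\xi+sF_p(p\circ Dy\,\xi)=0. \tag{4}$$

If $r=0$, take $\xi=\dot z(t)$. If $r\ge1$, the space $T$ of Lemma 1 and the $r$-dimensional space $\{(v,sv):v\in L\}$ both lie in a space of dimension $2r$. They therefore share a nonzero vector, which gives $\xi$.

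Equation (4) says that the intermediate coordinates of $\xi$ arise from its input coordinates by the chain rule of Definition 2, and that its output equals its input. The input part of $\xi$ is therefore nonzero and is fixed by $\mathbf J_s$. So $\det(\mathbf J_s-\mathbf I)=0$ for small real $t\neq0$, and by continuity also at $t=0$.

Fixed points at which $\mathbf J_0$ lacks the eigenvalue $1$ are thus isolated. By (F3), there are finitely many. $\square$

**Proof of Theorem 2.** (a) Fix any values of the first $i-1$ tokens, and write $x=x_i$. Its equations are

$$(\lambda\mathbf I-\mathbf B)x=b,\qquad x^\top x=1,$$

where $\mathbf B=\sum_hA^h_{ii}\mathbf H_h$ and $b=\sum_h\sum_{j<i}A^h_{ij}\mathbf H_hx_j$. Both $\mathbf B$ and $b$ are rational in the exponentiated logits $p$.

Suppose a real arc passes through a solution with $\operatorname{rank}(\lambda\mathbf I-\mathbf B)\ge d-1$. We show that $x$ and $\lambda$ are algebraic over the field of germs $\mathbb R(p)$.

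*Case 1: $\det(\lambda\mathbf I-\mathbf B)$ is not identically zero.* Then $x=(\lambda\mathbf I-\mathbf B)^{-1}b$, and

$$\det(\lambda\mathbf I-\mathbf B)^2-\|\operatorname{adj}(\lambda\mathbf I-\mathbf B)\,b\|^2=0.$$

This is a monic equation of degree $2d$ for $\lambda$. Hence $\lambda$ and $x$ are algebraic over $\mathbb R(p)$.

*Case 2: the determinant vanishes identically.* Then $\lambda$ is algebraic over $\mathbb R(p)$, and the matrix has rank $d-1$ over $\mathbb R(p,\lambda)$. So $x=x^0+\tau w$, where $x^0$ and $w\ne0$ have entries in that field. The germ $w$ is real, so $w^\top w\ne0$. The condition $x^\top x=1$ is then a quadratic equation for $\tau$, and $x$ is algebraic.

In both cases the logits $y$ are algebraic over $\mathbb R(p)$. This field has transcendence degree at most $r$, since each $p_a$ has a power that is a constant times a Laurent monomial in $r$ chosen coordinates of $p$. By (F1), $r=0$. Then $p$ is constant, so $x$ and $\lambda$ are algebraic over $\mathbb R$ and hence constant. This contradicts the definition of an arc.

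By (F2), every non-resonant solution for token $i$ is isolated. Adding the variables $1/Z_i^h$ makes the system polynomial of degree $3$, with $N\le mn$ and $M=d+1+m$. By (F3), there are at most $2^{C(m^2n^2+d)}$ such solutions. Multiplying over $i$ proves (a).

(b) With one head, $\mathbf B=A_{ii}\mathbf H$ and $A_{ii}>0$. If every real eigenspace of $\mathbf H$ is a line, no equilibrium is resonant, and (a) applies. Otherwise, setting all tokens equal to any unit vector of a larger eigenspace gives a continuum of equilibria. $\square$

For full attention, we show that an energy function bounds the dimension of $T$ from above.

**Lemma 2.** *Let $y(\mathbf X)\in\mathbb R^N$ and $u(\mathbf X)\in\mathbb R$ be polynomial. Let $\phi:\mathbb R^N\to\mathbb R$ have positive definite Hessian, and suppose $\nabla\phi(y)$ is a rational function of $p=e^y$ without poles for $p>0$. Consider the Lagrange equations for $\phi(y(\mathbf X))+u(\mathbf X)$ on the product of unit spheres. Then $y$ is constant along every arc, real or not, and takes finitely many values on the real critical points.*

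*Proof.* Put $c_i=(x_i^\top x_i-1)/2$ and $\pi(p)=\nabla\phi$. With multipliers $\nu_i$, the equations are

$$Dy^\top\pi(p)+\nabla u=\sum_i\nu_i\nabla c_i,\qquad c_i=0.$$

Suppose some arc has $r\ge1$. Let $\xi$ be a variation of $\mathbf X$ and $\mu$ a variation of $\nu$. The linearized equation in Lemma 1 reads

$$\mathbf S\xi+Dy^\top\boldsymbol\Phi\,\eta=\sum_i\mu_i\nabla c_i,\qquad \nabla c_i^\top\xi=0, \tag{5}$$

where $\boldsymbol\Phi=\nabla^2\phi(y)$ and

$$\mathbf S=\sum_a\pi_a\nabla^2y_a+\nabla^2u-\sum_i\nu_i\nabla^2c_i.$$

Both matrices are symmetric.

Take two solutions of eq. (5), with $v=Dy\,\xi$ and $v'=Dy\,\xi'$. Multiply the first equation by $\xi'^\top$, multiply the second by $\xi^\top$, and subtract. The terms in $\mathbf S$ cancel and the right sides vanish, leaving

$$v'^\top\boldsymbol\Phi\,\eta-v^\top\boldsymbol\Phi\,\eta'=0. \tag{6}$$

At $t=0$, the matrix $\boldsymbol\Phi$ is positive definite. Since $L$ has a real basis, the bilinear form $\boldsymbol\Phi$ is nondegenerate on $L$, and it remains so for small $t$. The left side of eq. (6) is therefore a nondegenerate alternating form on the $2r$-dimensional space $L\times L$. It vanishes on $T$, so $\dim T\le r$. This contradicts Lemma 1.

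Thus $y$ is constant along every arc. By (F2) it is locally constant on $\mathcal S$, and hence constant on each component. Now apply (F3). $\square$

**Proof of Theorem 3.** (a) Put $\mathbf Y=\mathbf X\mathbf W\mathbf X^\top$, $K_{ij}=e^{Y_{ij}}$ and $E=\sum_{i,j}K_{ij}$. Then $\nabla_{x_i}E=2\beta Z_iv_i$, so the equilibria are exactly the critical points of $E$ on the spheres. Apply Lemma 2 with $\phi(y)=\sum_ae^{y_a}$ and $u=0$. The bound is (F3) with $N=n^2$ and $M=nd+n$.

For the energy $\sum_{h,i}\log Z_i^h$, subtract one reference logit from each row of each head. The references add up to a polynomial $u$. The remaining terms have the form $\log(1+\sum_ae^{y_a})$ in separate groups of variables, and their sum has positive definite Hessian. Lemma 2 applies, and the logit differences determine the attention maps.

(b) The equilibrium equations can be written as

$$\mathbf K\mathbf X\mathbf W=\boldsymbol\Lambda\mathbf X,\qquad \boldsymbol\Lambda\text{ diagonal},\qquad \Lambda_{ii}=\sum_jK_{ij}Y_{ij}. \tag{7}$$

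So $\mathbf Y$ determines $\mathbf K$ and $\boldsymbol\Lambda$. The matrices $\mathbf G_k=\mathbf X\mathbf W^k\mathbf X^\top$ satisfy $\mathbf G_1=\mathbf Y$ and $\mathbf K\mathbf G_{k+1}=\boldsymbol\Lambda\mathbf G_k$. Since $\mathbf W\succ0$, their columns lie in the range of $\mathbf Y$.

Expanding the exponential and using the Schur product theorem gives $\mathbf K\succeq\mathbf Y$. Hence $\mathbf K$ is injective on that range, and $\mathbf Y$ determines $\mathbf G_k$ for every $k\ge1$.

Each spectral projection $\boldsymbol\Pi$ of $\mathbf W$ is a polynomial in $\mathbf W$ without constant term. So $\mathbf Y$ determines $\mathbf X\boldsymbol\Pi\mathbf X^\top$, and thus determines $\mathbf X\boldsymbol\Pi$ up to an orthogonal map of the eigenspace. With distinct eigenvalues, this leaves at most $2^d$ equilibria for each $\mathbf Y$. A repeated eigenvalue gives a continuum, as in Theorem 2(b).

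(c) Since $te^t\ge-1/e$ and $Y_{ii}\ge\log n$, every equilibrium has

$$\Lambda_{ii}\ge n\log n-(n-1)/e>0.$$

We first show that each equilibrium is isolated among complex solutions. Along any arc, Lemma 2 makes $\mathbf Y$, $\mathbf K$ and $\boldsymbol\Lambda$ constant. Work in an orthonormal eigenbasis of $\mathbf W$, with eigenvalues $w_k$, and let $f_k$ be the columns of $\mathbf X$. Then

$$\boldsymbol\Lambda^{-1}\mathbf Kf_k=w_k^{-1}f_k,\qquad \mathbf Y=\sum_kw_kf_kf_k^\top.$$

Multiply $\mathbf Y$ on the left by a polynomial in $\boldsymbol\Lambda^{-1}\mathbf K$ that equals $1$ at $w_k^{-1}$ and $0$ at the other $w_l^{-1}$. This shows that $f_kf_k^\top$ is constant. By continuity $f_k$ is constant, so no arc exists, and (F2) gives isolation.

Near a real solution, the multi-head equilibrium equations form a square system that is holomorphic in the unknowns and the weights. An isolated zero of such a system has finite multiplicity. By Rouché's theorem in several variables (Chirka, 1989), all nearby systems have finitely many zeros in a fixed neighborhood of it. The spheres are compact, so all real equilibria of nearby weights lie in these finitely many neighborhoods. $\square$

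**Proof of Theorem 4.** Put $\alpha=\|\mathbf H\|$ and $\omega=\|\mathbf W\|=|\beta|\alpha$. Let $\delta_i$ be the step of token $i$, and let $\rho_i=\|x_i+v_i\|\ge3/4$. Since $v_i=\rho_i(x_i+\delta_i)-x_i$, and both $x_i$ and $x_i+\delta_i$ are unit vectors,

$$v_i^\top\delta_i=\tfrac12(1+\rho_i)\|\delta_i\|^2\ge\tfrac78\|\delta_i\|^2.$$

In particular, $\|\delta_i\|\le2\alpha$.

For full attention, let $\Psi=E/(2\beta)$. For causal attention, fix the tokens before $i$ and let

$$\Psi(x_i)=\frac1\beta\Big(\sum_{j<i}e^{x_i^\top\mathbf Wx_j}+\tfrac12e^{x_i^\top\mathbf Wx_i}\Big).$$

In both cases $\nabla_{x_i}\Psi=Z_iv_i$ for the tokens that move. Set $\delta_j=0$ for the others.

Along the straight segment of one step, each logit changes by at most $4\alpha\omega\le1$. The second derivative of $e^{x_i^\top\mathbf Wx_j}$ along that segment is therefore at most

$$e\,\omega(2\omega+1)K_{ij}\big(\|\delta_i\|^2+\|\delta_j\|^2\big)$$

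in absolute value. Summing gives $|\Psi''|\le e\,\alpha(2\omega+1)\sum_iZ_i\|\delta_i\|^2\le\frac e2\sum_iZ_i\|\delta_i\|^2$.

Let $\mathcal T$ denote one step of the moving tokens $x$. Since $Z_i\ge e^{-\omega}$, Taylor's formula yields

$$\Psi(\mathcal Tx)-\Psi(x)\ge\Big(\frac78-\frac e4\Big)\sum_iZ_i\|\delta_i\|^2\ge c\,\|\mathcal Tx-x\|^2 \tag{8}$$

for some $c>0$. The map $\mathcal T$ has finitely many fixed points. For full attention this is Theorem 3(b). For causal attention it follows from the proof of Theorem 2, which allows any earlier tokens.

We claim that any sequence on the spheres with $x_{\ell+1}=\mathcal Tx_\ell+o(1)$ converges. By eq. (8), the values $\psi_\ell=\Psi(x_\ell)$ satisfy

$$\psi_{\ell+1}\ge\psi_\ell+c\,\|\mathcal Tx_\ell-x_\ell\|^2-o(1).$$

Suppose $\psi_\ell$ does not converge. Choose $\theta$ strictly between its lower and upper limits and different from the value of $\Psi$ at every fixed point. Then $\psi_\ell\ge\theta>\psi_{\ell+1}$ for infinitely many $\ell$. Along these indices, $\psi_\ell\to\theta$ and $\mathcal Tx_\ell-x_\ell\to0$. An accumulation point is then a fixed point with value $\theta$, a contradiction.

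So $\psi_\ell$ converges, the steps tend to zero, and every accumulation point is fixed. A bounded sequence with vanishing steps and finitely many accumulation points converges. This proves the claim.

For full attention, the claim applies directly. For causal attention, use induction on $i$. Once the earlier tokens converge, the update of token $i$ converges uniformly to the map $\mathcal T$ defined by their limits, and the claim applies again. Theorems 2 and 3 bound the number of limits. $\square$

**Proof of Corollary 1.** The hypotheses of Theorem 4 hold with $\beta=-10$. By eq. (8), $E$ strictly decreases away from fixed points.

When $\mathbf D=\mathbf I$, the inequality $\sum_{i\ne j}x_i^\top x_j\ge-n$ and strict convexity show that the minimizers of $E$ are exactly the centered regular simplices. These have rank $n-1$ and zero mean. By compactness, minimizers approach such simplices as $\mathbf D\to\mathbf I$.

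For distinct diagonal entries, each minimizer is an isolated equilibrium by Theorem 3(b). It is thus a strict local minimum of $E$ and is asymptotically stable by Lyapunov's theorem. Its $n!$ row permutations are distinct minimizers. $\square$

**Proof of Proposition 1.** Let $P$ be the polynomial. Place the tokens at the vertices of two regular $(k+2)$-gons with any relative angle. Up to a nonzero factor, the tangential part of the attention output at angle $\theta$ is

$$\sum_jP(\cos(\theta_j-\theta))\sin(\theta_j-\theta).$$

The summand is a trigonometric polynomial in $\theta_j$ of degree at most $k+1$ with zero mean. It therefore sums to zero over each polygon, and every such configuration is an equilibrium. The same degree count shows that the normalizers do not depend on the relative angle. The attention weights between the two polygons do, because $P$ is not constant. $\square$

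**Proof of Proposition 2.** Implied constants may depend on $n$, $d$ and $\alpha$. Write $\mathbf X=\mathbf 1\bar x^\top+\mathbf R$, where $\mathbf R$ has zero-mean columns. Expanding the softmax gives $\mathbf A=\frac1n\mathbf 1\mathbf 1^\top+\frac1n\mathbf X\mathbf R^\top+O(\|\mathbf X\|^4)$. Hence

$$\mathbf R'=\mathbf R\Big(\mathbf I-\frac\alpha n\mathbf R^\top\mathbf R\Big)+O(\|\mathbf X\|^5),\qquad \bar x'=(1-\alpha)\bar x+O(\|\mathbf X\|^3).$$

Define $s_0=\varepsilon$, $\tau_\ell=\alpha s_\ell^2/n$ and $s_{\ell+1}=(1-\tau_\ell)s_\ell$. Then $s_\ell\to0$ and $\sum_\ell\tau_\ell=\infty$. Also $s_\ell^2-s_{\ell+1}^2\ge\alpha s_\ell^4/n$, so $\sum_\ell s_\ell^4=O(\varepsilon^2)$.

Let $a_\ell$ be the largest distance from $1$ of a singular value of $\mathbf R_\ell/s_\ell$. Suppose that $a_\ell\le1/4$ and $\|\bar x_\ell\|\le s_\ell$ up to the current layer. Apart from an error $O(s_\ell^4)$, one step preserves the polar factor of $\mathbf R_\ell/s_\ell$ and replaces each singular value $\sigma$ by $\sigma'$, where

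$$\sigma'-1=(\sigma-1)\,\frac{1-\tau_\ell(\sigma^2+\sigma+1)}{1-\tau_\ell}.$$

Thus $a_{\ell+1}\le(1-\tau_\ell)a_\ell+O(s_\ell^4)$. Since $a_0=0$, we get $a_\ell=O(\varepsilon^2)$. The recursion for the mean, with $\bar x_0=0$, gives $\bar x_\ell=O(s_\ell^3)$. For small $\varepsilon$, both assumptions therefore persist at every layer, and $a_\ell\to0$.

The polar factor is Lipschitz on these well-conditioned matrices, so it moves by $O(s_\ell^4)$ per step. It converges to a matrix within $O(\varepsilon^2)$ of $\mathbf U$. The matrices $\mathbf X_\ell/s_\ell$ have the same limit, and $\|\mathbf X_\ell\|_2/s_\ell\to1$. $\square$
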